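\documentclass[reprint,aip,cha,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\e}{{\rm e}}
\newcommand{\ow}{\overline w}
\newcommand{\calJ}{{\mathcal J}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\begin{document}

\title{Prescribed slow dynamics in McKean models with stochastic resetting and several recovery variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fast Poisson resetting of the voltage drives the averaged slow dynamics of the planar McKean model to a fixed point. We determine how far this conclusion extends to $n$ recovery variables, each with linear kinetics and each supplying negative feedback. The bounded complete orbits of the averaged equation lie on a Lipschitz graph of dimension at most $n-1$, and we show that this bound is attained. For every resetting rate, reset point and diffusivity $D\geq0$, any smooth vector field on a ball in $\R^{n-1}$ can be reproduced on an attracting invariant hypersurface, to any given accuracy and up to a change of timescale. The examples have a small recovery decay rate $\gamma$, and arise by splitting the recovery variable into $n$ copies whose coefficients differ by $O(\sqrt\gamma)$. For $D=0$ at most three values of the input are excluded, and for $D>0$ the size $\sqrt\gamma$ is optimal. If all recovery currents have the same voltage profile, then convergence to a unique fixed point survives for every $n$. With small decay rates, two profiles that are Ohmic on a voltage window already allow multistability for $n=2$, stable limit cycles for $n=3$ and a horseshoe for $n=4$. None of these values of $n$ can be lowered. The full stochastic system, started near one of the constructed attractors, follows its orbits for a time that is exponentially long in the timescale separation.
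\end{abstract}

\maketitle

\noindent{\bf Repeatedly resetting the voltage of a model neuron replaces its fast dynamics by a nonequilibrium stationary state (NESS). In planar models the slow recovery variable then settles to a constant. Realistic neurons have several recovery variables, and one might expect the same outcome when all of them oppose changes in the voltage. We show that, within a natural class of McKean models, the planar result is the first case of a different rule: resetting removes one dimension from the slow dynamics, and the remaining dimensions can approximate any prescribed flow. The reason is that a NESS carries more information than a single voltage. Its mean is pinned by the negative feedback, but its shape is free to change, and slight differences between slowly decaying recovery variables can both alter and detect that shape.}

\section{Introduction}

A process that is returned to a fixed state at Poisson times typically relaxes to a nonequilibrium stationary state (NESS) \cite{Evans11,Evans20}. Bressloff \cite{Bressloff25} applied this mechanism to the fast variable of the FitzHugh--Nagumo equations and averaged the slow equation over the NESS. He argued that the mean voltage decreases with the recovery variable, so that the latter converges to a fixed point. Swaby and Bressloff \cite{Swaby26} added Gaussian noise, replaced the cubic by the piecewise linear function of McKean \cite{McKean70}, and expressed the NESS in terms of parabolic cylinder functions. They again found convergence to a fixed point, in both the excitable and the oscillatory regime, and asked how their results compare with more realistic conductance-based models.

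One basic feature of such models is that they have several slow variables. In this paper we find the limits of the fixed-point picture for $n$ recovery variables with linear kinetics. It would be easy to obtain oscillations by including positive feedback, or by coupling the recovery variables directly to one another. We allow neither. Each variable is increased by depolarization, lowers the voltage drift, and interacts with the others only through the voltage. Even so, we show that any flow on a ball of dimension $n-1$ can be approximated, provided that the recovery decay rates are small. This dimension is optimal. So is the size of the required perturbation of the planar model when $D>0$.

Several earlier ideas enter the analysis. The averaged equation is competitive, and our dimension bound is a version of Hirsch's theorem on limit sets of competitive systems \cite{Hirsch82}. Smale \cite{Smale76} showed that general competitive systems contain arbitrary dynamics of codimension one, and we borrow his use of a strong common feedback to create an attracting hypersurface. His construction chooses functions of $n$ variables freely. Here one can only choose functions of the voltage, and all nonlinear dependence on the slow variables has to be produced by the NESS of a one-dimensional process. The main new step is to prove that the NESS can do this. Passing from Taylor jets to vector fields by rescaling is familiar from work on parabolic equations \cite{Polacik91,Dancer99}. The closest neural precedent that we know is the dual homeostasis model of Cannon and Miller \cite{Cannon17}, in which two slow feedbacks sense different functions of a fluctuating firing rate and thereby stabilize its mean and variance.

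The paper is organized as follows. Sect.~II introduces the model. In Sect.~III we prove the dimension bound and give three conditions that each force convergence to a fixed point. Sect.~IV analyzes the dependence of the NESS on parameters, first without and then with diffusion. In Sect.~V we construct models with prescribed slow dynamics, including examples with only two reversal potentials. Sect.~VI transfers the conclusions to the full stochastic system.

\section{The McKean model with several recovery variables}

\subsection{Deterministic model}

Let $f$ be continuous, with $f(0)=0$ and with slopes $m_-<0$, $m_0>0$ and $m_+<0$ on $(-\infty,-a)$, $(-a,a)$ and $(a,\infty)$. After shifting $w$ by the input $I_0$, the planar model of Ref.~\onlinecite{Swaby26} is
\begin{equation}\label{planar}
\frac{dv}{dt}=f(v)-w,\qquad \frac{dw}{dt}=\varepsilon(v-v_*-\gamma w),
\end{equation}
where $v_*=\gamma I_0$. We treat $\gamma$ and the rescaled input $v_*$ as independent parameters. For $w=(w_1,\dots,w_n)$, consider the extension
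\begin{equation}\label{det}
\frac{dv}{dt}=g(v,w):=f(v)-\frac1n\sum_{j=1}^n h_j(v)w_j,\qquad
\frac{dw_j}{dt}=\varepsilon[\alpha_j(v)-\gamma_jw_j].
\end{equation}
We call $h_j$ the {\em profile} of the $j$th current and $\alpha_j$ its {\em sensor}. All models in this paper are {\em restorative}, by which we mean that, for each $j$,
\begin{itemize}
\item $h_j$ is bounded and Lipschitz, with $\inf h_j>0$;
\item $\alpha_j$ is $C^1$, with $\alpha_j'$ between two positive constants;
\item $\gamma_j>0$.
\end{itemize}

A restorative model is a {\em splitting} of (\ref{planar}) of size $\Delta$ if $\gamma_j=\gamma$ for all $j$ and
\begin{equation}\label{split}
\frac1n\sum_jh_j=1,\quad \frac1n\sum_j\alpha_j=v-v_*,\quad |h_j-1|\leq\Delta,\quad |\alpha_j-(v-v_*)|\leq\Delta .
\end{equation}
Write $\ow=n^{-1}\sum_jw_j$ and $y_j=w_j-\ow$, so that $y$ lies in the hyperplane $H=\{y:\sum_jy_j=0\}$. In a splitting, $\ow$ obeys the recovery equation of (\ref{planar}). If $\Delta=0$, then $(v,\ow)$ solves the planar model exactly.

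\subsection{Stochastic model}

Let $B$ be a Brownian motion and $N$ an independent Poisson process of rate $r>0$. The stochastic model is
\begin{subequations}\label{SDE}
\begin{align}
dV&=g(V,W)\,dt+\sqrt{2D}\,dB+[v_r-V(t^-)]\,dN,\\
dW_j&=\varepsilon[\alpha_j(V)-\gamma_jW_j]\,dt .
\end{align}
\end{subequations}
We work in the fast resetting regime, where $r$ is fixed as $\varepsilon\to0$. For frozen $w$, let $X_t$ solve $dX=g(X,w)dt+\sqrt{2D}\,dB$ with $X_0=v_r$. The time since the last reset is exponentially distributed in the stationary state, so NESS averages are given by the renewal formula \cite{Evans20}
\begin{equation}\label{renewal}
\E[\varphi(V)|w]=\int_0^\infty r\e^{-rt}\,\E[\varphi(X_t)]\,dt .
\end{equation}
On the slow timescale $\tau=\varepsilon t$, the averaged equation is
\begin{equation}\label{av}
\frac{dw_j}{d\tau}=F_j(w):=\E[\alpha_j(V)|w]-\gamma_jw_j .
\end{equation}

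We use two elementary properties. First, for $w$ in a bounded set there are constants $C,c>0$ with
\begin{equation}\label{diss}
g(v,w)\,{\rm sgn}(v)\leq C-c|v| .
\end{equation}
Hence $\E[X_t^2]$ is bounded uniformly in $t$. Since $X_t$ depends continuously on $w$, the field $F$ is continuous.

Second, suppose that two drifts satisfy $g\geq\widetilde g+\beta$ with $\beta>0$, and that one of them has Lipschitz constant $L$. If both are driven by the same noise, then $Z=X-\widetilde X$ satisfies $dZ/dt\geq\beta-L|Z|$. Thus $Z_t\geq\beta(1-\e^{-Lt})/L$, and (\ref{renewal}) gives the comparison inequality
\begin{equation}\label{comp}
\E_g[\alpha(V)]-\E_{\widetilde g}[\alpha(V)]\geq\frac{\beta\inf\alpha'}{r+L}
\end{equation}
for any sensor $\alpha$, including $\alpha(v)=v$. In particular, the NESS mean $M_0(\ow)$ for the planar drift $f-\ow$ is a decreasing homeomorphism of $\R$.

\section{Constraints on the averaged slow dynamics}

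When $D=0$ the field $F$ need not be Lipschitz, so we do not assume uniqueness of solutions in this section. A solution is {\em complete} if it is defined for all $\tau\in\R$.

\subsection{Loss of one dimension}

\begin{theorem}\label{dim}
For any restorative model, the union ${\mathcal A}$ of the bounded complete orbits of (\ref{av}) is a Lipschitz graph over a subset of $H$. In particular:
\begin{itemize}
\item for $n=1$ there is at most one fixed point;
\item for $n\leq2$ there is no nonconstant periodic orbit;
\item for $n\leq3$, every recurrent orbit in a compact invariant set near which $F$ is Lipschitz is fixed or periodic, so there is no horseshoe.
\end{itemize}
\end{theorem}

\begin{proof}
Let $e(\tau)$ be the difference of two bounded complete solutions. Whenever $e\geq0$ componentwise and $e\neq0$, Eq.~(\ref{comp}) gives $de_j/d\tau<-\gamma_je_j$ for every $j$. The inequality $e\geq0$ therefore persists backwards in time, and $e$ grows exponentially as $\tau\to-\infty$. This is impossible. Hence the difference of two distinct points of ${\mathcal A}$ has components of both signs, which implies
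\[
|\ow-\ow'|\leq\max_j|y_j-y_j'|,\qquad w,w'\in{\mathcal A}.
\]
This is the graph property, and it settles $n=1$.

For $n=2$, the projection of a periodic orbit onto the line $H$ would pass some point with velocities of different signs. But the point determines the velocity. For $n=3$, the projected field is Lipschitz on the projection of the compact set, and extends to a Lipschitz field on the plane. The Poincar\'e--Bendixson theorem then applies.
\end{proof}

\subsection{Convergence to a fixed point}

The planar conclusion survives when the recovery variables communicate through a single number. The following lemma is in the spirit of Grossberg's consensus theorem \cite{Grossberg78}.

\begin{lemma}\label{scalar}
Let $\Omega\subset\R^n$ be open, and let $u:\Omega\to\R$ be continuous and locally strictly decreasing in each variable. Let $A_1,\dots,A_n$ be increasing homeomorphisms of $\R$. Every solution of
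\[
\frac{dw_j}{d\tau}=A_j(u(w))-\gamma_jw_j
\]
is bounded in forward time. If it stays in a compact subset of $\Omega$, then it converges to a fixed point.
\end{lemma}

\begin{proof}
Set $s_j=A_j^{-1}(\gamma_jw_j)$ and $U=\max\{u,s_1,\dots,s_n\}$. Variation of constants shows the following. If $u\leq c$ on $[\tau_0,\tau_1]$ and $s_j(\tau_0)\leq c$, then $s_j(\tau_1)\leq c$, with strict inequality if $u<c$ somewhere on the interval.

Suppose that $U$ starts below $c$ and first reaches $c$ at $\tau_1$. Then $s_j(\tau_1)<c=u(\tau_1)$ for all $j$. Near $\tau_1$ every $w_j$ is increasing, so $u$ is decreasing, which contradicts $u<c$ before $\tau_1$. Thus $U$ is nonincreasing. Likewise $\min\{u,s_1,\dots,s_n\}$ is nondecreasing, and the solution is bounded.

Let $U_\infty=\lim U$. By the Arzel\`a--Ascoli theorem, any sequence of time translates tending to $+\infty$ has a subsequence converging to a bounded complete solution with $U\equiv U_\infty$. If $u<U_\infty$ at some time on this solution, then the first observation gives $U<U_\infty$ at that time. Hence $u\equiv U_\infty$, and boundedness forces $w_j\equiv A_j(U_\infty)/\gamma_j$. The limit does not depend on the subsequence.
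\end{proof}

\begin{theorem}\label{conv}
For any $n$, Eq.~(\ref{av}) has a unique fixed point, to which every solution converges, if one of the following holds:
\begin{itemize}
\item[(i)] the profiles $h_j$ are proportional to one another;
\item[(ii)] the sensors $\alpha_j$ are affine functions of one another;
\item[(iii)] $D>0$ and the model is a splitting of size $\Delta$ with $\Delta^2<\gamma\sqrt{rD/2}$.
\end{itemize}
\end{theorem}

\begin{proof}
In case (i), write $h_j=c_jh_1$ and $u=-n^{-1}\sum_jc_jw_j$. The drift is $f+uh_1$, and we let $A_j(u)$ be the corresponding NESS average of $\alpha_j$. In case (ii), write $\alpha_j=A_j\circ\alpha_1$ and $u=\E[\alpha_1(V)|w]$. In both cases (\ref{comp}) shows that Lemma \ref{scalar} applies with $\Omega=\R^n$. Fixed points correspond to roots $c$ of $u(A_1(c)/\gamma_1,\dots,A_n(c)/\gamma_n)=c$. The root is unique because the left-hand side decreases with $c$.

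In case (iii), set $\beta_j=\alpha_j-(v-v_*)$, so that
\[
\frac{d\ow}{d\tau}=\E[V|w]-v_*-\gamma\ow,\qquad
\frac{dy_j}{d\tau}=\E[\beta_j(V)|w]-\gamma y_j,\qquad
g=f-\ow-\frac1n\sum_j(h_j-1)y_j .
\]
Since $|\beta_j|\leq\Delta$, the vector $y$ is bounded in forward time. Then $\E[V|w]$ lies between $M_0(\ow+C)$ and $M_0(\ow-C)$ for some $C$, so $\ow$ is also bounded.

Take two bounded complete solutions $w,w'$ and let $Z=\sup_{\tau,j}|y_j-y_j'|$. If $\ow-\ow'>\Delta Z$ at some time, then (\ref{comp}) gives $d(\ow-\ow')/d\tau<-\gamma(\ow-\ow')$, and the difference grows without bound backwards in time. Hence $|\ow-\ow'|\leq\Delta Z$, and the two drifts always differ by at most $2\Delta Z$.

By Girsanov's theorem, the relative entropy of the two laws of $X_t$ is at most $(2\Delta Z)^2t/4D$. Pinsker's inequality and (\ref{renewal}) give
\[
\bigl|\E[\beta_j(V)|w]-\E[\beta_j(V)|w']\bigr|\leq2\Delta^2Z\int_0^\infty r\e^{-rt}\sqrt{\frac t{2D}}\,dt\leq\Delta^2Z\sqrt{\frac2{rD}} .
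\]
The equation for $y_j$ shows that $\gamma Z$ is at most the right-hand side, so $Z=0$. There is thus only one bounded complete solution, and it is constant because its translates are also solutions. Every solution converges to it, by the same compactness argument as in Lemma \ref{scalar}.
\end{proof}

Lemma \ref{scalar} also applies without resetting or noise. On an attracting sheet $v=u(w)$ of the slow manifold $g=0$, the function $g$ is locally strictly decreasing in $v$ and in each $w_j$. Hence $u$ is locally strictly decreasing in each $w_j$, and we can take $A_j=\alpha_j$. It follows that {\em in any restorative model with $r=D=0$, a solution of the reduced problem that stays in a compact part of an attracting sheet converges to a fixed point.} Sustained slow motion then requires the trajectory to approach an edge of the sheet, as it does in a relaxation oscillation.

\section{NESS of the layer problem}

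We now fix $f$, $v_r$, $v_*$, $D\geq0$ and a resetting rate $r_0>0$. Let $\ow_0$ solve $M_0(\ow_0)=v_*$ at $r=r_0$. For the rest of the paper we assume that
\begin{equation}\label{reg}
D>0,\qquad\mbox{or}\qquad D=0\ \mbox{ and }\ \ow_0\notin\{f(v_r),f(-a),f(a)\}.
\end{equation}
This excludes at most three values of $v_*$, and only when $D=0$. In that case the solution of $dv/dt=f(v)-\ow_0$ starting at $v_r$ converges monotonically to a point $v_e\neq v_r$ in the interior of an outer branch.

Choose a bounded open interval $\calJ$ whose closure avoids $v_r$ and $\pm a$. We take this closure to lie in $(-a,a)$ if $D>0$, and strictly between $v_r$ and $v_e$ if $D=0$. Let $m$ be the slope of $f$ on $\calJ$. Consider the family of drifts
\begin{equation}\label{family}
g(v)=f(v)-\ow-z\cdot\psi(v),\qquad z\in\R^q,
\end{equation}
where $\psi:\R\to\R^q$ is bounded, continuous and piecewise linear with finitely many pieces. If $D=0$, we require $\psi$ to be affine near $v_e$.

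\begin{lemma}\label{smooth}
There is a neighborhood of $(\ow_0,0,r_0)$ on which $\E[\varphi(V)|\ow,z,r]$ is smooth for every smooth $\varphi$ with bounded derivative.
\end{lemma}

Set $M(\ow,z,r)=\E[V|\ow,z,r]-v_*$. Eq.~(\ref{comp}) gives $\partial M/\partial\ow<0$. The equation $M=0$ therefore has a smooth local solution $\ow=Y(z,r)$ with $Y(0,r_0)=\ow_0$. It describes a family of stationary states that all have the same mean.

We parameterize this family by $\theta=(z,r-r_0)$, or by $\theta=z$ if $r=r_0$ is held fixed, and define
\[
\Phi_\varphi(\theta)=\E[\varphi(V)\,|\,Y(z,r),z,r].
\]
Let $\calJ_l\subset\calJ$ be an open interval on which $\psi'$ equals a constant vector $\ell_l$. On this interval
\begin{equation}\label{nu}
g(v)=\mu_l(\theta)v+c_l(\theta),\qquad \mu_l=m-z\cdot\ell_l,\qquad\mbox{and we set}\quad \nu_l(\theta)=\frac r{\mu_l(\theta)} .
\end{equation}
The ratio $\nu_l$ determines the order of the parabolic cylinder functions in Ref.~\onlinecite{Swaby26}. Its variation with $\theta$ is what prevents linear relations between derivatives of the NESS.

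\begin{lemma}\label{symbol}
Let ${\mathcal P}$ be a polynomial of degree $K\geq0$ with top homogeneous part ${\mathcal P}_K$. If ${\mathcal P}(\partial_\theta)\Phi_\varphi(0)=0$ for all $\varphi\in C_c^\infty(\calJ_l)$, then ${\mathcal P}_K(\nabla\nu_l(0))=0$.
\end{lemma}

We prove both lemmas in each of the next two subsections, dropping the index $l$ from $\mu_l$, $c_l$ and $\nu_l$.

\subsection{Non-diffusive case ($D=0$)}

Suppose that $v_e>v_r$, the other case being symmetric. Choose $v_1\in(v_r,v_e)$ so that $f$ and $\psi$ are affine near $[v_1,v_e]$. For nearby parameters, $g>0$ on $[v_r,v_1]$. Beyond $v_1$ it has a negative slope $\mu_e$ and a zero, still written $v_e$, both of which depend smoothly on the parameters. By (\ref{renewal}), the tail probability of the NESS is
\[
Q(v)=\exp\left(-r\int_{v_r}^v\frac{du}{g(u)}\right),\qquad v_r\leq v<v_e .
\]
For $v\geq v_1$ this equals $Q(v_1)[(v_e-v)/(v_e-v_1)]^{r/|\mu_e|}$. Integration by parts gives
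\[
\E[\varphi(V)]=\varphi(v_r)+\int_{v_r}^{v_1}\varphi'Q\,dv
+Q(v_1)(v_e-v_1)\int_0^1\varphi'\bigl(v_e-(v_e-v_1)u\bigr)u^{r/|\mu_e|}du .
\]
Each term is smooth in the parameters, which proves Lemma \ref{smooth}.

On $\calJ_l$ the density $p^*=rQ/g$ has the form $p^*=C(\theta)|g|^{-\nu-1}$, with $C$ smooth and positive. Under the hypothesis of Lemma \ref{symbol}, we have for $v\in\calJ_l$
\[
0={\mathcal P}(\partial_\theta)p^*\big|_{\theta=0}=|g|^{-\nu-1}\sum_{i=0}^KR_i(v)(\log|g|)^i,
\]
where the $R_i$ are rational functions. The top power arises only when all $K$ derivatives act on the exponent, so $R_K=(-1)^KC(0){\mathcal P}_K(\nabla\nu(0))$. The logarithm of a nonconstant affine function is transcendental over the rational functions. Hence $R_K=0$, which proves Lemma \ref{symbol}.

\subsection{Diffusive case ($D>0$)}

Let $X^0$ be the diffusion with drift $f-\ow_0$. Put $\zeta=(\ow-\ow_0,z)$ and $b_\zeta=-\zeta\cdot(1,\psi)/\sqrt{2D}$. Girsanov's theorem gives $\E[\varphi(X_t)]=\E[\varphi(X^0_t){\mathcal E}_t(\zeta)]$, where
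\[
{\mathcal E}_t(\zeta)=\exp\left(\int_0^tb_\zeta(X^0_s)\,dB_s-\frac12\int_0^tb_\zeta(X^0_s)^2ds\right).
\]
This is an entire function of $\zeta$. Since $\psi$ is bounded, $\E|{\mathcal E}_t(\zeta)|^2\leq\e^{C|\zeta|^2t}$ for complex $\zeta$. Moreover, $\E[\varphi(X_t^0)^2]$ is bounded in $t$. By the Cauchy--Schwarz inequality, the integral (\ref{renewal}) is holomorphic in $(\zeta,r)$ near $(0,r_0)$. This proves Lemma \ref{smooth}.

On $\calJ_l$ the NESS has a density that solves the stationary Fokker--Planck equation
\begin{equation}\label{FP}
D\frac{d^2p^*}{dv^2}-(\mu v+c)\frac{dp^*}{dv}-(\mu+r)p^*=0 .
\end{equation}
Here $\mu>0$ because $\calJ$ lies on the middle branch. Define
\[
\kappa(t,\theta)=|t|^{\nu}\exp\left(\frac{ct-Dt^2/2}{\mu}\right),\qquad
u_\pm(v,\theta)=\int_{\pm t>0}\e^{tv}\kappa(t,\theta)\,dt .
\]
Applying the operator in (\ref{FP}) to the integrand gives $-\mu\,\partial_t(t\e^{tv}\kappa)$, so $u_\pm$ are solutions. Both are positive, one is increasing and the other is decreasing. They are therefore independent, and
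\[
p^*=C_+(\theta)u_++C_-(\theta)u_- .
\]
The coefficients are smooth. Indeed, they can be recovered from the averages of two test functions by inverting a $2\times2$ matrix, and these averages are smooth by Lemma \ref{smooth}. They do not both vanish at $\theta=0$, since the NESS gives positive mass to every interval.

Under the hypothesis of Lemma \ref{symbol}, we have for $v\in\calJ_l$
\[
\sum_\pm\int_{\pm t>0}\e^{tv}\,{\mathcal P}(\partial_\theta)\bigl[C_\pm\kappa\bigr]\Big|_{\theta=0}\,dt=0 .
\]
The left-hand side is entire in $v$, so it vanishes identically. By uniqueness of the Fourier transform, ${\mathcal P}(\partial_\theta)[C_\pm\kappa]|_{\theta=0}=0$ for $\pm t>0$. This expression equals $\kappa(t,0)$ times a polynomial in $t$ and $\log|t|$, in which the coefficient of $(\log|t|)^K$ is $C_\pm(0){\mathcal P}_K(\nabla\nu(0))$. Both coefficients must vanish, which proves Lemma \ref{symbol}.

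\subsection{Prescribing NESS averages}

\begin{lemma}\label{jet}
Let $d\geq1$. Suppose that no nonzero homogeneous polynomial of degree at most $d$ vanishes at all of the vectors $\nabla\nu_l(0)$. Let $P$ be a polynomial of degree at most $d$, and let $R$ be smooth near $\theta=0$. Then there are functions $\varphi_\eta\in C_c^\infty(\calJ)$ such that
\begin{equation}\label{zoom}
\eta^{-1}\bigl[\Phi_{\varphi_\eta}(\eta\vartheta)+R(\eta\vartheta)\bigr]\longrightarrow P(\vartheta)\qquad\mbox{as }\eta\to0^+,
\end{equation}
in $C^k$ on bounded sets, for every $k$.
\end{lemma}

\begin{proof}
Consider the linear map sending $\varphi\in C_c^\infty(\calJ)$ to the Taylor polynomial of $\Phi_\varphi$ of order $d$ at $0$. If it were not onto, then some nonzero operator ${\mathcal P}(\partial_\theta)$ of order $K\leq d$ would annihilate every $\Phi_\varphi$ at $0$. By Lemma \ref{symbol}, ${\mathcal P}_K$ would vanish at every $\nabla\nu_l(0)$, contrary to the hypothesis.

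Hence, for each multi-index $\beta$ with $|\beta|\leq d$, there is a $\varphi^\beta$ with $\Phi_{\varphi^\beta}=\theta^\beta+O(|\theta|^{d+1})$. Let $\varphi_\eta$ be the linear combination of the $\varphi^\beta$ for which $\Phi_{\varphi_\eta}+R$ has Taylor polynomial $\eta P(\theta/\eta)$. Its coefficients are $O(\eta^{1-d})$. A fixed smooth function that is $O(|\theta|^{d+1})$ becomes $O(\eta^{d+1})$ in $C^k$ on bounded sets after the substitution $\theta=\eta\vartheta$. The error in (\ref{zoom}) is therefore $O(\eta^{-1}\eta^{1-d}\eta^{d+1})=O(\eta)$.
\end{proof}

\section{Construction of prescribed slow dynamics}

Let $G$ be a smooth vector field on a closed ball ${\mathcal B}\subset\R^{n-1}$, where $n\geq2$. Let $k\geq1$ and $\delta>0$. We say that (\ref{av}) {\em realizes $G$ to accuracy $\delta$ in $C^k$} if there is a $C^k$ embedding of ${\mathcal B}$ into $\R^n$ with the following properties. Its image is a locally invariant, normally attracting hypersurface near which $F$ is smooth. The field induced on ${\mathcal B}$, multiplied by a positive constant, is within $\delta$ of $G$ in $C^k$.

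For small $\delta$, hyperbolic fixed points, periodic orbits, horseshoes and attractors of $G$ in the interior of ${\mathcal B}$ then persist in (\ref{av}). Those that are asymptotically stable for $G$ are asymptotically stable in $\R^n$.

We use Fenichel's theorem \cite{Fenichel79,Jones95} in the following form. Consider a smooth system
\begin{equation}\label{fen}
\frac{d\xi}{d\tau}=\sigma S_1(\xi,\ow),\qquad \frac{d\ow}{d\tau}=M(\xi,\ow)+\sigma S_2(\xi,\ow).
\end{equation}
Suppose that $M=0$ and $\partial M/\partial\ow<0$ on a smooth graph $\ow=Y(\xi)$ over a neighborhood of a closed ball. For each $k$ and all small $\sigma>0$, there is a locally invariant, normally attracting graph $\ow=Y_\sigma(\xi)$ over the ball, and $Y_\sigma\to Y$ in $C^k$ as $\sigma\to0$. The field on this graph, divided by $\sigma$, thus converges in $C^k$ to $S_1(\xi,Y(\xi))$.

\subsection{Small splittings of the McKean model}

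Our main result shows that Theorem \ref{dim} is sharp for every $n$. One can even prescribe how the dynamics changes with the resetting rate.

\begin{theorem}\label{main}
Assume (\ref{reg}). Let $G_\lambda$, $-1\leq\lambda\leq1$, be a smooth family of vector fields on ${\mathcal B}\subset\R^{n-1}$, and let $k\geq1$ and $\delta>0$. There exist $\eta>0$, piecewise linear functions $\psi_j$ and smooth functions $\phi_j$, all compactly supported in $\calJ$, with the following property. For all sufficiently small $\gamma>0$, the model
\begin{equation}\label{ex1}
h_j=1+\sqrt\gamma\,\psi_j,\qquad \alpha_j=v-v_*+\sqrt\gamma\,\phi_j,\qquad\gamma_j=\gamma
\end{equation}
is a splitting of (\ref{planar}), and for every $\lambda\in[-1,1]$ its averaged equation at $r=r_0+\eta\lambda$ realizes $G_\lambda$ to accuracy $\delta$ in $C^k$.
\end{theorem}

\begin{proof}
Give $H$ the inner product $y\cdot y'=n^{-1}\sum_jy_jy_j'$ and identify it isometrically with $\R^{n-1}$. We choose $\psi=(\psi_j)$ and $\phi=(\phi_j)$ with values in $H$. Then (\ref{ex1}) is restorative and satisfies (\ref{split}) for small $\gamma$. Setting $z=\sqrt\gamma\,y$, the drift takes the form (\ref{family}), and (\ref{av}) becomes
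\begin{equation}\label{zw}
\frac{dz}{d\tau}=\gamma\bigl(\E[\phi(V)|\ow,z,r]-z\bigr),\qquad
\frac{d\ow}{d\tau}=M(\ow,z,r)-\gamma\ow .
\end{equation}
The averages in (\ref{zw}) do not depend on $\gamma$. We now choose $\psi$, then $\eta$ and $\phi$, and finally $\gamma$.

Take a polynomial map $P(\xi,\lambda)$, of degree at most some $d\geq1$, that is within $\delta/3$ of $G_\lambda(\xi)$ in $C^k({\mathcal B}\times[-1,1])$. Let $\psi$ be continuous, piecewise linear and compactly supported in $\calJ$, with each point of the grid $\{0,1,\dots,d\}^{n-1}$ occurring as a slope $\ell_l$. For $\theta=(z,r-r_0)$, Eq.~(\ref{nu}) gives
\[
\nabla\nu_l(0)=\left(\frac{r_0\ell_l}{m^2},\frac1m\right).
\]
Suppose that a homogeneous polynomial of degree at most $d$ vanishes at all of these vectors. Its restriction to the hyperplane with last coordinate $1/m$ vanishes on a grid with $d+1$ points in each direction, and so is zero. By homogeneity the polynomial itself is zero. Thus Lemma \ref{jet} applies.

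Apply it to each component of $P$, with $R$ the corresponding component of $-z$. We obtain $\eta>0$ and $\phi$ such that
\[
\eta^{-1}\Phi_\phi(\eta\xi,\eta\lambda)-\xi
\]
is within $\delta/3$ of $P(\xi,\lambda)$ in $C^k({\mathcal B}\times[-1,1])$. We take $\eta$ small enough that Lemma \ref{smooth} applies for $(\xi,\lambda)$ near a closed ball containing ${\mathcal B}\times[-1,1]$.

Finally, substitute $z=\eta\xi$ and $r=r_0+\eta\lambda$ in (\ref{zw}), and adjoin the equation $d\lambda/d\tau=0$. The result has the form (\ref{fen}) with $\sigma=\gamma$. On the critical graph $\ow=Y$, its slow field is the one just constructed. For small $\gamma$, Fenichel's theorem adds an error of at most $\delta/3$.
\end{proof}

For example, splittings with $n=4$ can have a hyperbolic strange attractor, since one can take $G$ to contain a suspended Plykin attractor \cite{Newhouse78}. The splitting (\ref{ex1}) has size $O(\sqrt\gamma)$. When $D>0$, Theorem \ref{conv}(iii) shows that no splitting of size $o(\sqrt\gamma)$ can have even a second fixed point once $\gamma$ is small. Hence $\sqrt\gamma$ is the exact order of the perturbation needed to destroy the planar conclusion.

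\subsection{Two reversal potentials}

The profiles in Theorem \ref{main} are tailored to the degree of the target field. We now fix two simple profiles, which by Theorem \ref{conv}(i) is the smallest number that can prevent convergence.

Choose a window $(-L,L)$ containing $\pm a$, $v_r$ and, if $D=0$, also $v_e$. Take any $E_-<-L$ and $E_+>L$, and put $\widehat v=\max\{-L,\min\{v,L\}\}$. Define
\begin{equation}\label{ohm}
h_1=\dots=h_{n-1}=\frac n{n-1}\,\frac{\widehat v-E_-}{E_+-E_-},\qquad h_n=n\,\frac{E_+-\widehat v}{E_+-E_-}.
\end{equation}
Within the window these are Ohmic currents, with conductances measured from a baseline. The first $n-1$ variables activate an outward current with reversal potential $E_-$. The last inactivates an inward current with reversal potential $E_+$.

\begin{theorem}\label{two}
Assume (\ref{reg}). For arbitrary smooth functions $b_i:\R\to\R$, let $G$ be the field
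\begin{equation}\label{lien}
\dot\xi_i=\xi_{i+1}+b_i(\xi_1),\qquad i=1,\dots,n-1,\qquad \xi_n:=0 .
\end{equation}
Given ${\mathcal B}$, $k$ and $\delta$, there are $\phi_j\in C_c^\infty(\calJ)$ such that, for all small $\sigma>0$, the model with profiles (\ref{ohm}) and
\[
\alpha_j=v-v_*+\sigma\phi_j,\qquad\gamma_j=j\sigma
\]
is restorative, and its averaged equation at $r=r_0$ realizes $G$ to accuracy $\delta$ in $C^k$.
\end{theorem}

\begin{proof}
We first change coordinates in (\ref{lien}). Let $\chi(\zeta)=\prod_{j=1}^{n-1}(\zeta+j)$ and $\chi_j=\chi/(\zeta+j)$. The $\chi_j$ form a basis of the polynomials of degree at most $n-2$, so the identity
\[
\sum_j\widetilde x_j\chi_j(\zeta)=\sum_i\xi_i\zeta^{n-1-i}
\]
defines a linear isomorphism, with $\xi_1=\sum_j\widetilde x_j$. Since $-j\chi_j=\zeta\chi_j-\chi$, Eq.~(\ref{lien}) becomes
\begin{equation}\label{diag}
\dot{\widetilde x}_j=-j\widetilde x_j+P_j\Bigl(\sum_i\widetilde x_i\Bigr),
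\end{equation}
where the smooth functions $P_j$ are determined by $\sum_jP_j(s)\chi_j=\sum_ib_i(s)\zeta^{n-1-i}+s(\chi-\zeta^{n-1})$. After an arbitrarily small $C^k$ perturbation on a bounded interval, we may assume that the $P_j$ are polynomials.

Now take $\phi_n=0$. Use the coordinates $\ow$ and $x_j=(w_j-w_n)/n$, $j<n$, and set $z=\sum_jx_j=\ow-w_n$. With $\psi=h_1-1$ we have $h_n=1-(n-1)\psi$, so the drift is $f-\ow-z\psi$. The averaged equation reads
\[
\frac{dx_j}{d\tau}=\sigma\left[-jx_j+\frac1n\E[\phi_j(V)|\ow,z,r_0]+\frac{n-j}n(\ow-z)\right],
\]
together with an equation for $\ow$ of the form given in (\ref{fen}).

Here $\theta=z$ is a scalar. On the whole of $\calJ$ we have $\nu'(0)=r_0\psi'/m^2\neq0$, so Lemma \ref{jet} applies for every $d$. Apply it to $P_j$ with $R=(n-j)(Y(z,r_0)-z)/n$, and take $\phi_j=n\varphi_\eta$. In the variables $\widetilde x=x/\eta$, the slow field on $\ow=Y$ converges in $C^k$ to (\ref{diag}) as $\eta\to0$. Fix a small $\eta$, and then apply Fenichel's theorem for small $\sigma$.
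\end{proof}

\begin{corollary}\label{cor}
Assume (\ref{reg}). For a restorative model with the profiles (\ref{ohm}), the averaged equation can have at least any given number of stable fixed points if $n=2$, at least any given number of stable limit cycles if $n=3$, and a horseshoe if $n=4$. No restorative model has the corresponding behavior (two fixed points, a limit cycle, a horseshoe) with fewer recovery variables.
\end{corollary}

\begin{proof}
The last statement is Theorem \ref{dim}. For the others it suffices to find the required hyperbolic sets in (\ref{lien}). For $n=2$, take $b_1=\sin\xi_1$.

For $n=3$, take $b_1=\kappa\sin\xi_1$ and $b_2=-\xi_1$. Averaging over the harmonic rotation gives the amplitude equation $\dot\rho=\kappa J_1(\rho)$, where $J_1$ is the Bessel function. Any finite set of zeros with $J_1'<0$ yields stable hyperbolic limit cycles for small $\kappa>0$.

For $n=4$, the choice $b_1=-s$, $b_2=-\int_0^sk_1$ and $b_3=-k_0$, with $s=\xi_1$, gives
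\begin{equation}\label{jerk}
\dddot s+\ddot s+k_1(s)\dot s+k_0(s)=0 .
\end{equation}
We choose $k_0$ and $k_1$ so that (\ref{jerk}) has a homoclinic orbit. Set
\[
s(t)=2\e^{3t}\quad(t\leq0),\qquad s(t)=2\e^{-2(t-1)}\cos(t-1)\quad(t\geq1).
\]
Both pieces solve (\ref{jerk}) with $k_1=-7$ and $k_0=-15s$, for which the characteristic roots are $3$ and $-2\pm i$. Join them smoothly on $[0,1]$ with a single critical point, a nondegenerate maximum $s_{\max}$ near which $s(t)$ is quadratic.

Each value in $(1,s_{\max})$ is then taken exactly twice, once with $\dot s>0$ and once with $\dot s<0$. Imposing (\ref{jerk}) at these two times determines $k_1$ and $k_0$ uniquely and smoothly. On $(1,2)$ they equal $-7$ and $-15s$, and we use the same formulas for $s\leq1$. Near $s_{\max}$ they equal the constants $0$ and $-\ddot s$, and we extend them by these constants. Then $s(t)$ is a homoclinic solution of the smooth equation (\ref{jerk}).

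Shilnikov's theorem \cite{Shilnikov65} states that a smooth three-dimensional flow has hyperbolic horseshoes near any orbit homoclinic to an equilibrium with eigenvalues $\lambda$ and $-\rho\pm i\omega$, provided that $\lambda>\rho>0$ and $\omega\neq0$. Here $\lambda=3$ and $\rho=2$.
\end{proof}

\section{Finite timescale separation}

It remains to check that the constructed attractors are seen in the stochastic system (\ref{SDE}). Call a compact set ${\mathcal K}$ a {\em trapping region} if $F$ is smooth near ${\mathcal K}$ and the flow of (\ref{av}) maps ${\mathcal K}$ into its interior at all positive times. Every asymptotically stable compact invariant set near which $F$ is smooth has arbitrarily small trapping neighborhoods. The proof below applies the ODE method of stochastic approximation \cite{Kushner03} at the reset times.

\begin{theorem}\label{stoch}
Fix a restorative model, a trapping region ${\mathcal K}$, and $T,\delta>0$. There is a $c>0$ such that the following holds for all small $\varepsilon$, whenever $V(0)=v_r$ and $W(0)\in{\mathcal K}$. With probability at least $1-\e^{-c/\varepsilon}$, on every subinterval of $[0,\e^{c/\varepsilon}]$ of length $T$, the path $\tau\mapsto W(\tau/\varepsilon)$ stays within $\delta$ of some solution of (\ref{av}) in ${\mathcal K}$.
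\end{theorem}

\begin{proof}
We may assume $\delta<1$. On the right-hand sides of (\ref{SDE}), replace $W$ by its projection $\Pi W$ onto a closed ball containing the unit neighborhood of ${\mathcal K}$. This does not affect the event in question, and (\ref{diss}) now holds throughout. Let $T_i$ be the reset times, with $T_0=0$, and put
\[
W^i=W(T_i),\qquad \rho_i=T_{i+1}-T_i,\qquad Z_i=\int_{T_i}^{T_{i+1}}(1+|V|)\,dt .
\]
During the $i$th cycle, $|W-W^i|\leq C\varepsilon Z_i$.

By (\ref{diss}) and It\^o's formula, the drift of $\cosh V$ between resets is at most $(C-c_0|V|)\cosh V$ for some $c_0>0$. The process started at $v_r$ and run without resetting therefore satisfies
\[
\E\exp\left(c_0\int_0^t|V|\,ds\right)\leq\e^{Ct}\cosh v_r .
\]
Apply Jensen's inequality and integrate against $r\e^{-rt}$. We find constants $\kappa,C>0$, independent of $\varepsilon$ and $W^i$, such that $\E[\e^{\kappa Z_i}|W^i]\leq C$.

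Next, couple $V$ during the cycle to the diffusion $X$ with $w$ frozen at $\Pi W^i$, using the same noise. Gronwall's inequality gives $|V-X|\leq C\varepsilon Z_i\rho_i\e^{C\rho_i}$. The increment $(W^{i+1}-W^i)/\varepsilon$ thus differs from its frozen counterpart by a quantity that tends to zero in probability, uniformly in $W^i$. Both have bounded second moments, and by (\ref{renewal}) the frozen increment has mean $F(\Pi W^i)/r$. Hence
\[
e_i=\varepsilon^{-1}(W^{i+1}-W^i)-\rho_iF(\Pi W^i)
\]
has conditional mean $o(1)$ uniformly, and a uniformly bounded conditional exponential moment.

Fix $\beta\in(0,T)$. The exponential maximal inequality for martingales shows that, outside an event of probability $O(\e^{-c_1/\varepsilon})$ for some $c_1>0$,
\[
\Bigl|\varepsilon\sum_{i<l}e_i\Bigr|\leq\beta,\qquad\varepsilon Z_l\leq\beta\qquad\mbox{for all }l\leq4rT/\varepsilon,
\]
and these cycles cover the slow time interval $[0,3T]$. Since $F\circ\Pi$ is bounded and uniformly continuous, $W(\tau/\varepsilon)$ then satisfies the integral form of the averaged equation on $[0,3T]$, with an error that tends to zero with $\beta$. The field $F$ is Lipschitz near ${\mathcal K}$. For small $\beta$, Gronwall's inequality keeps $W(\tau/\varepsilon)$ within $\delta$ of the solution starting at $W(0)$.

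The image of ${\mathcal K}$ under the flow for times in $[T,2T]$ is a compact subset of the interior of ${\mathcal K}$. Decreasing $\delta$ if necessary, the first reset after slow time $T$ therefore occurs before $2T$ at a state $(v_r,w)$ with $w\in{\mathcal K}$. We restart the argument there by the strong Markov property. Every window of length $T$ lies in one of the resulting blocks of length $3T$. A union bound over at most $1+\e^{c/\varepsilon}/T$ blocks, with $c=c_1/3$, completes the proof.
\end{proof}

\section{Discussion}

We have determined how far the fixed-point result of Refs.~\onlinecite{Bressloff25,Swaby26} extends within the class of restorative McKean models. It holds for any number of recovery variables if they share a profile or a sensor, or if $D>0$ and they form a splitting whose size is below a constant multiple of $\sqrt\gamma$. In general, fast resetting only guarantees the loss of one dimension. Any flow on a ball of dimension $n-1$ can be approximated, and two reversal potentials suffice to reach multistability, oscillations and chaos at the smallest possible values of $n$.

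For $D=0$ these motions are caused by resetting, since without it the reduced problem has no sustained motion within a compact part of an attracting sheet. For $D>0$ we do not claim that resetting is necessary, because diffusion alone also spreads out the voltage. In both cases Theorem \ref{main} shows that the resetting rate can move a single model through an approximation of any prescribed one-parameter family of flows.

The constructions have some limitations. They are local, so other attractors may be present, and the resulting modulation of the voltage distribution is small. The decay rates must be small, and $\varepsilon$ must be chosen after them. Theorem \ref{stoch} concerns exponentially long times and does not identify the stationary law of the full system. Finally, our recovery variables have linear kinetics and designed sensors, in place of the bounded gates of a fitted Hodgkin--Huxley model. It would be useful to know whether the same mechanism operates at physiological parameter values. Theorem \ref{conv} and Corollary \ref{cor} suggest looking for resetting-induced slow oscillations in models with at least three slow gates and two distinct reversal potentials.

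\begin{thebibliography}{99}
\bibitem{Evans11} M. R. Evans and S. N. Majumdar, ``Diffusion with stochastic resetting,'' Phys. Rev. Lett. {\bf 106}, 160601 (2011).
\bibitem{Evans20} M. R. Evans, S. N. Majumdar and G. Schehr, ``Stochastic resetting and applications,'' J. Phys. A {\bf 53}, 193001 (2020).
\bibitem{Bressloff25} P. C. Bressloff, ``Slow-fast systems with stochastic resetting,'' arXiv:2503.07585 (2025).
\bibitem{Swaby26} J. Swaby and P. C. Bressloff, ``Slow--fast dynamics of the McKean model with stochastic resetting and diffusion,'' arXiv:2609.31153 (2026).
\bibitem{McKean70} H. P. McKean, ``Nagumo's equation,'' Adv. Math. {\bf 4}, 209 (1970).
\bibitem{Hirsch82} M. W. Hirsch, ``Systems of differential equations which are competitive or cooperative. I: Limit sets,'' SIAM J. Math. Anal. {\bf 13}, 167 (1982).
\bibitem{Smale76} S. Smale, ``On the differential equations of species in competition,'' J. Math. Biol. {\bf 3}, 5 (1976).
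\bibitem{Polacik91} P. Pol\'a\v{c}ik, ``Complicated dynamics in scalar semilinear parabolic equations in higher space dimension,'' J. Differential Equations {\bf 89}, 244 (1991).
\bibitem{Dancer99} E. N. Dancer and P. Pol\'a\v{c}ik, ``Realization of vector fields and dynamics of spatially homogeneous parabolic equations,'' Mem. Amer. Math. Soc. {\bf 140}, no. 668 (1999).
\bibitem{Cannon17} J. Cannon and P. Miller, ``Stable control of firing rate mean and variance by dual homeostatic mechanisms,'' J. Math. Neurosci. {\bf 7}, 1 (2017).
\bibitem{Grossberg78} S. Grossberg, ``Competition, decision, and consensus,'' J. Math. Anal. Appl. {\bf 66}, 470 (1978).
\bibitem{Fenichel79} N. Fenichel, ``Geometric singular perturbation theory for ordinary differential equations,'' J. Differential Equations {\bf 31}, 53 (1979).
\bibitem{Jones95} C. K. R. T. Jones, ``Geometric singular perturbation theory,'' in {\em Dynamical Systems}, Lecture Notes in Mathematics Vol. 1609 (Springer, 1995), p. 44.
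\bibitem{Newhouse78} S. Newhouse, D. Ruelle and F. Takens, ``Occurrence of strange Axiom A attractors near quasi periodic flows on $T^m$, $m\geq3$,'' Commun. Math. Phys. {\bf 64}, 35 (1978).
\bibitem{Shilnikov65} L. P. Shilnikov, ``A case of the existence of a denumerable set of periodic motions,'' Sov. Math. Dokl. {\bf 6}, 163 (1965).
\bibitem{Kushner03} H. J. Kushner and G. G. Yin, {\em Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. (Springer, 2003).
\end{thebibliography}

\end{document}
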